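# Projection onto simplicial cones by a preconditioned Picard–Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a nonsingular $m\times m$ matrix and $\kappa$ the condition number of $A^\top A$. For projecting onto $A\mathbb R^m_+$, the iteration bound of the optimally scaled Picard method is proportional to $\sqrt\kappa$, and that of interior point methods to $\sqrt m$. We prove that a smoothed and preconditioned Picard method converges linearly and needs, up to logarithmic factors, only $\sqrt k+\sqrt{\kappa_k}$ steps, inner Newton steps included. Here $k<m$ is arbitrary and $\kappa_k$ is the condition number left after discarding $k$ extreme eigenvalues. For Gaussian matrices this lowers the bound from $m^{1/2}$ to $m^{1/3}$.

## 1. Introduction

Projections onto simplicial cones occur in nonnegative least squares, in order-restricted regression and in complementarity problems. Let $K=A\mathbb R^m_+$, $Q=A^\top A$ and $b=A^\top z$. Barrios, Ferreira and Németh [1, Theorem 4] proved that the Picard iteration

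$$(Q+I)x_{j+1}=(I-Q)|x_j|+2b \tag{1}$$

converges linearly with factor $\|(Q+I)^{-1}(Q-I)\|$, and that $Ax_j^+$ tends to the projection $P_K(z)$.

Iteration (1) is also known as van Bokhoven's modulus algorithm (see the survey [2]), and it is an instance of Peaceman–Rachford splitting. After the best scalar rescaling of $A$, its factor is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [3, 4]. The recent optimal proximal gradient methods of [5] also need on the order of $\sqrt\kappa$ iterations per digit. Interior point methods need on the order of $\sqrt m$ [6]. For linear programs, Lee and Sidford [7] replaced the number of inequalities in this bound by the rank of the constraint matrix.

For linear equations, it is classical that a few outlying eigenvalues need not determine the rate [8]. For our problem, they can be removed by a preconditioner that differs from the identity by a matrix of rank $k$ (cf. [4, 9]). Every iteration then contains a nonlinear problem in $k$ unknowns. Even if each such problem is solved in $\sqrt k$ Newton steps, the total is the product $\sqrt k\sqrt{\kappa_k}$.

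We replace this product by a sum. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $Q$, and put

$$\kappa_k:=\min\{\lambda_{i+1}/\lambda_{m-l}:\ i,l\ge0,\ i+l=k\},\qquad 0\le k<m.$$

We find a point of $K$ within $\varepsilon\|z\|$ of $P_K(z)$ in

$$O\Big(\big(\sqrt k+\sqrt{\kappa_k}\big)\log^9(2m\kappa)\,\log(2m\kappa/\varepsilon)\Big) \tag{2}$$

Picard and Newton steps altogether. Up to logarithms, $k=0$ gives the optimized form of the bound in [1], and $k=m-1$ gives the interior point bound. Intermediate values can beat both by a power of $m$. To our knowledge, (2) is new.

Several ingredients are borrowed. Treating slow modes by Newton's method and the others by Picard's method goes back to Shroff and Keller [10]. Splitting is combined with a decreasing barrier parameter in [11]. The leverage score weights, their slightly reduced exponent and the mixed norm in Lemma 5 are adapted from [7, 12]. Our contribution lies in Lemma 6, which bounds the cost of a Picard step by a single inner product, and in Theorem 2, which shows that these inner products are bounded on average.

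Section 2 states the problems and fixes notation. Section 3 constructs the smoothing. Section 4 defines the method and proves the main theorem. Section 5 derives (2) and compares it with earlier bounds, and Section 6 concludes.

## 2. Preliminaries

Products, quotients and scalar functions of vectors are taken componentwise. We write $\|x\|_M^2=\langle x,Mx\rangle$ for a positive definite matrix $M$, and $\|x\|_p^2=\sum_ip_ix_i^2$ for a vector $p\ge0$. The Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. Constants in $O(\cdot)$ are absolute. Arithmetic and elementary functions are evaluated exactly.

**Problem 1 (projection).** Given a nonsingular $A\in\mathbb R^{m\times m}$ and $z\in\mathbb R^m$, compute the point $P_K(z)$ of $K=A\mathbb R^m_+$ nearest to $z$.

**Problem 2 (complementarity).** Find $y_*,s_*\ge0$ with $Qy_*-s_*=b$ and $\langle y_*,s_*\rangle=0$.

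Problem 2 is the optimality system of Problem 1. It has a unique solution, and $P_K(z)=Ay_*$. By homogeneity we assume $\|z\|=1$, so that

$$\|y_*\|_Q^2+\|s_*\|_{Q^{-1}}^2=\|b\|_{Q^{-1}}^2=1. \tag{3}$$

Fix a symmetric positive definite *preconditioner* $W$ with eigenvalues $\omega_i$, and numbers $T,R,\Omega\ge1$ such that

$$T^{-1}W\preceq Q\preceq TW,\qquad R\ge1+\sum_i\big(1-\min\{\omega_i,\omega_i^{-1}\}\big),\qquad \Omega^{-1}I\preceq W\preceq\Omega I. \tag{4}$$

One can always take $R=1+\operatorname{rank}(W-I)$. Put

$$\Lambda=\log(8mTR\Omega),\qquad \eta=\frac1\Lambda\le\frac12,\qquad h=\frac1{T+\sqrt R}\le\frac12 .$$

**Remark 1.** Multiplying $A$ by a positive scalar does not change $K$. So, for a given $W$, we may arrange that $T^2$ is the ratio of the extreme eigenvalues of $W^{-1}Q$, or any upper bound for it.

With $\|\cdot\|_*:=\|\cdot\|_{W^{-1}}$, all $y,s\in\mathbb R^m$ satisfy

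$$\|Wy+s\|_*^2=\|Wy-s\|_*^2+4\langle y,s\rangle. \tag{5}$$

The next lemma is the contraction estimate of [1] in the metric of $W$.

**Lemma 1.** *Let $C=(W-Q)(W+Q)^{-1}$, $c=(I+C)b$, $x_*=Wy_*-s_*$ and $r_*=Wy_*+s_*$. Then $\|Cx\|_*\le e^{-2h}\|x\|_*$ for all $x$, and*

$$x_*=Cr_*+c,\qquad \|x_*\|_*\le\sqrt T,\qquad\|c\|_*\le2\sqrt T.$$

**Proof.** We have $W^{-1/2}CW^{1/2}=(I-M)(I+M)^{-1}$, where $M=W^{-1/2}QW^{-1/2}$ has spectrum in $[1/T,T]$. The norm of this matrix is at most $(T-1)/(T+1)\le e^{-2/T}\le e^{-2h}$. The equation follows from $r_*+b=(W+Q)y_*$ and $x_*-b=(W-Q)y_*$. The two bounds follow from (3) and (4). $\square$

We also use the following classical result (see [13]).

**Theorem 1 (Hadamard).** *A $C^1$ map $g:\mathbb R^m\to\mathbb R^m$ is a diffeomorphism if its Jacobian is everywhere nonsingular and $\|g(\theta)\|\to\infty$ as $\|\theta\|\to\infty$.*

## 3. A smoothing of Moreau's decomposition

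By Moreau's theorem, every vector has a unique representation $Wy-s$ with $y,s\ge0$ and $ys=0$. We relax the last condition to $ys=w$, where $w$ has total mass at most $R$ and depends on $y/s$.

Let $W_0$ be obtained from $W$ by replacing each $\omega_i$ by $\min\{\omega_i,1\}$. Choose matrices $B_\pm$ with

$$B_+B_+^\top=W-W_0,\qquad B_-B_-^\top=W_0^{-1}-I.$$

Then $\|B_\pm\|^2\le\Omega$. Define the following functions of $\theta\in\mathbb R^m$:

$$\varphi_\pm=\frac1{1+e^{\mp2(1-\eta)\theta}},\qquad H_\pm=I+B_\pm^\top\operatorname{diag}(\varphi_\pm)B_\pm,\qquad v_{\pm,i}=(B_\pm H_\pm^{-1}B_\pm^\top)_{ii},$$

$$w=\varphi_+v_++\varphi_-v_-+\frac1m,\qquad y=\sqrt w\,e^{\theta},\qquad s=\sqrt w\,e^{-\theta},\qquad\sigma=y+s,$$

and $p_\pm=\max\{\varphi_\pm-1/\Omega,0\}$. They satisfy

$$w/\sigma^2\le\varphi_\pm,\qquad v_\pm\le\sigma^2,\qquad p_+s^2\le9w,\qquad p_-y^2\le9w. \tag{6}$$

Indeed, $1/\varphi_\pm\le4\cosh^2\theta=\sigma^2/w$, and $\varphi_\pm v_\pm\le w$. The third inequality is clear if $\theta_i\ge0$ or $p_{+,i}=0$. Otherwise $X=e^{2(1-\eta)\theta_i}\ge\varphi_{+,i}>1/\Omega$, and so

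$$e^{2\theta_i}=X\cdot X^{\eta/(1-\eta)}\ge X\Omega^{-2\eta}\ge p_{+,i}/9.$$

The fourth inequality is symmetric to the third.

**Lemma 2.**

1. *We have $w_i\ge1/m$ and $\sum_iw_i\le R$.*
2. *For every $\gamma\in\mathbb R^m$, $\ \|H_\pm^{-1/2}B_\pm^\top\operatorname{diag}(\gamma\varphi_\pm)B_\pm H_\pm^{-1/2}\|_F\le\|\gamma\|_w$.*
3. *Along a smooth curve $\theta(\tau)$, the vector $\rho=\dot w/(2w)$ satisfies*

$$\|\rho\|_w\le(1-\eta)\|\dot\theta\|_w,\qquad \|\rho\|_\infty\le(1-\eta)\|\dot\theta\|_\infty+\min\{\|\dot\theta\|_w,\|\dot\theta\|_\infty\}.$$

**Proof.** Fix a sign and omit it. Let $a_i$ be the $i$th column of $H^{-1/2}B^\top\operatorname{diag}(\sqrt\varphi)$, and put $\ell_i=\|a_i\|^2=\varphi_iv_i$. Then

$$\sum_ia_ia_i^\top=I-H^{-1}\preceq I-(I+B^\top B)^{-1}\preceq I. \tag{7}$$

Taking traces and adding over both signs gives item 1.

The matrix $P=(\langle a_i,a_j\rangle^2)$ is the Gram matrix of the $a_ia_i^\top$. Its entries are nonnegative, and by (7) its $i$th row sum is at most $\ell_i$. Hence $0\preceq P\preceq\operatorname{diag}(\ell)$. Item 2 follows, since the square of its left side is $\langle\gamma,P\gamma\rangle$.

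Now take $\gamma=\dot\varphi/\varphi$, so that $|\gamma|\le2(1-\eta)|\dot\theta|$. Differentiation gives $\dot\ell=(\operatorname{diag}(\ell)-P)\gamma$. Thus $\sum_i\dot\ell_i^2/\ell_i\le\sum_i\ell_i\gamma_i^2$, where zero rows of $B$ are omitted. By the Cauchy–Schwarz inequality,

$$4\|\rho\|_w^2=\sum_i\frac{\dot w_i^2}{w_i}\le\sum_\pm\sum_i\frac{\dot\ell_{\pm,i}^2}{\ell_{\pm,i}}\le4(1-\eta)^2\|\dot\theta\|_w^2.$$

Finally, item 2 and (7) give

$$|\dot v_i|\le v_i\|H^{-1/2}\dot HH^{-1/2}\|\le v_i\min\{\|\gamma\|_w,\|\gamma\|_\infty\},$$

which yields the last inequality. $\square$

**Lemma 3.** *Fix $\theta$, and let $q_\pm\in[0,1]^m$ satisfy $H_\pm\preceq4(I+B_\pm^\top\operatorname{diag}(q_\pm)B_\pm)$. Then, for every $\zeta\in\mathbb R^m$, the vector $\chi=(\zeta-W\zeta)/\sigma$ satisfies*

$$\max\{\|\chi\|_\infty,\|\chi\|_w\}\le8\|\zeta\|_W+2\|W\zeta\|_{q_+}+2\|\zeta\|_{q_-}.$$

*The choice $q_\pm=p_\pm$ is admissible.*

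**Proof.** Put $\xi_+=B_+^\top\zeta$ and $\xi_-=B_-^\top W\zeta$. In an eigenbasis of $W$ one checks that

$$B_+\xi_+=W\zeta-W_0\zeta,\qquad B_-\xi_-=\zeta-W_0\zeta,$$

and that $\|\xi_+\|$, $\|\xi_-\|$ and $\|W_0\zeta\|$ are at most $\|\zeta\|_W$. Therefore

$$\|\xi_+\|_{H_+}\le4\|\zeta\|_W+2\|W\zeta\|_{q_+},\qquad \|\xi_-\|_{H_-}\le4\|\zeta\|_W+2\|\zeta\|_{q_-}.$$

For either sign, (6) gives $|(B\xi)_i|\le\sqrt{v_i}\,\|\xi\|_H\le\sigma_i\|\xi\|_H$ and $\|B\xi/\sigma\|_w\le\|B\xi\|_\varphi\le\|\xi\|_H$. Since $\sigma\chi=B_-\xi_--B_+\xi_+$, the bound follows. The last assertion follows from $\varphi_\pm\le p_\pm+1/\Omega$. $\square$

**Lemma 4.** *The map $g(\theta)=Wy(\theta)-s(\theta)$ is a diffeomorphism of $\mathbb R^m$. Denote its inverse by $\Theta$, and put $Y=y\circ\Theta$ and $S=s\circ\Theta$. For $g_0,g_1\in\mathbb R^m$, let*

$$\bar y=Y(g_1)-Y(g_0),\qquad\bar s=S(g_1)-S(g_0),\qquad E(g_0,g_1)=-\langle\bar y,\bar s\rangle.$$

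*Then the curve $\theta(\tau)=\Theta(g_\tau)$, where $g_\tau=(1-\tau)g_0+\tau g_1$, satisfies*

$$\int_0^1\big(\eta\|\dot\theta\|_w^2+\|\dot y-\bar y\|_W^2\big)\,d\tau\le E(g_0,g_1). \tag{8}$$

**Proof.** Along any curve, $\dot y=y(\rho+\dot\theta)$ and $\dot s=s(\rho-\dot\theta)$. By Lemma 2,

$$\langle\dot y,\dot s\rangle=\|\rho\|_w^2-\|\dot\theta\|_w^2\le-\eta\|\dot\theta\|_w^2. \tag{9}$$

If $W\dot y=\dot s$, the left side is nonnegative, so $\dot\theta=0$. Hence the Jacobian of $g$ is nonsingular. Moreover $\|g\|_*^2\ge\|y\|_W^2+\|s\|_*^2-2R$, which tends to infinity with $\|\theta\|$ because $w\ge1/m$. So Theorem 1 applies.

On the stated curve, $W(\dot y-\bar y)=\dot s-\bar s$. Thus

$$\int_0^1\|\dot y-\bar y\|_W^2\,d\tau=\int_0^1\langle\dot y,\dot s\rangle\,d\tau-\langle\bar y,\bar s\rangle,$$

and (9) gives (8). $\square$

## 4. The Picard–Newton method

Put

$$\epsilon_0=10^{-7}\eta^3,\qquad\delta=\epsilon_0h/\sqrt\Omega,\qquad\Gamma=141\sqrt R/\eta.$$

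Note that $\delta\sqrt{R\Omega}\le\epsilon_0$. A pair $(\theta,\tilde y)$ is *accurate for* $g\in\mathbb R^m$ if

$$\|\theta-\Theta(g)\|_\infty\le\delta\qquad\text{and}\qquad\|\tilde y-Y(g)\|_W\le\delta.$$

### 4.1. Newton's method for the smoothed decomposition

A *Newton step* at $\theta$ with target $g$ evaluates $y=y(\theta)$ and $s=s(\theta)$, solves

$$\big(W+\operatorname{diag}(s/y)\big)(y\Delta)=g-Wy+s \tag{10}$$

for $\Delta$, records $\tilde y=y(1+\Delta)$, and moves to $\theta+\Delta$. We measure errors in the norm

$$N_g(d)=\|d\|_\infty+140\,\eta^{-1}\|d\|_{w(\Theta(g))}\le\Gamma\|d\|_\infty .$$

**Lemma 5.** *Let $d=\Theta(g)-\theta$.*

1. *If $N_g(d)\le\eta/100$, then $N_g(d-\Delta)\le(1-\eta/4)N_g(d)$ and $\|\tilde y-Y(g)\|_W\le N_g(d)$.*
2. *If $\|\Delta\|_\infty\le\eta\delta/(4\Gamma)$, then $(\theta,\tilde y)$ is accurate for $g$.*

**Proof.** For item 1, put $\epsilon=\|d\|_\infty\le\eta/100$, $w=w(\theta)$, $w'=w(\Theta(g))$ and $\bar\rho=\frac12\log(w'/w)$. By Lemma 2, the square roots of the weights vary by factors of at most $e^{2\epsilon}$ on the segment from $\theta$ to $\Theta(g)$. Integrating along this segment gives

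$$\|\bar\rho\|_w\le(1-\eta+5\epsilon)\|d\|_w,\qquad\|\bar\rho\|_\infty\le\min\{2\epsilon,\ (1-\eta)\epsilon+e^{2\epsilon}\|d\|_w\}.$$

Put $f=d-\Delta$ and define $\alpha,\beta,\iota_1,\iota_2$ by

$$\alpha=e^{\bar\rho+d}-1-\Delta=\bar\rho+f+\iota_1,\qquad\beta=e^{\bar\rho-d}-1+\Delta=\bar\rho-f+\iota_2 .$$

The remainders $\iota_1,\iota_2$ are nonnegative, and their sum $\iota$ is at most $2(\bar\rho^2+d^2)$. Hence $\|\iota\|_\infty\le10\epsilon^2$ and $\|\iota\|_w\le6\epsilon\|d\|_w$. Let $\mu=(\alpha+\beta)/2$ and $\nu=(\alpha-\beta)/2$. Then

$$\mu=\bar\rho+\iota/2,\qquad|\nu-f|\le\iota/2,\qquad\|\mu\|_w\le(1-\eta+8\epsilon)\|d\|_w\le\|d\|_w .$$

By (10), the vector $\zeta=y\alpha=Y(g)-\tilde y$ satisfies $W\zeta=s\beta$. Therefore

$$0\le\|\zeta\|_W^2=\|\mu\|_w^2-\|\nu\|_w^2 .$$

This gives $\|\zeta\|_W\le\|d\|_w\le N_g(d)$ and $\|f\|_w\le(1-\eta+11\epsilon)\|d\|_w$. Changing weights, we get

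$$\|f\|_{w'}\le(1-\eta/2)\|d\|_{w'}.$$

Next, $(\zeta-W\zeta)/\sigma=\nu+\mu\tanh\theta$. By Lemma 3 and (6), the maximum norm of this vector is at most $8\|\zeta\|_W+6\|\beta\|_w+6\|\alpha\|_w\le32\|d\|_w$. Hence

$$\|f\|_\infty\le32\|d\|_w+\|\bar\rho\|_\infty+\|\iota\|_\infty\le(1-\eta/2)\epsilon+35\|d\|_{w'}.$$

The last two displays prove item 1.

For item 2, move the target linearly from $g_0=Wy-s$ to $g_1=g$. The Newton direction at $\theta$ with target $g_\tau$ is $\tau\Delta$. The continuous function $a(\tau)=N_{g_\tau}(\Theta(g_\tau)-\theta)$ vanishes at $0$. Whenever $a(\tau)\le\eta/100$, item 1 gives

$$a(\tau)\le4\eta^{-1}\Gamma\|\Delta\|_\infty\le\delta<\eta/100.$$

By continuity $a(1)\le\delta$, and item 1 gives accuracy. $\square$

A *correction* consists of $1+\lceil4\eta^{-1}\log(4\Gamma/\delta)\rceil=O(\Lambda^2)$ Newton steps. It returns the pair $(\theta,\tilde y)$ of its last step, and it *passes* if that step satisfies the test in item 2. By Lemma 5, a correction that passes returns an accurate pair, and a correction started with $N_g(d)\le\eta/100$ passes.

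We now define a *transfer* from an accurate pair for $g_0$ to one for $g_1$. Let $n_0=\lceil\log_2(2mR)\rceil$. A *sweep of order $n$* starts at $\tau=0$ and performs a correction with target $g_\tau$ at each of the nodes

$$\tau=\frac{2^{-n_0}}n,\ \dots,\ \frac{2^{-1}}n,\ \frac1n,\ \frac2n,\ \dots,\ 1 .$$

The first correction starts from the given $\theta$. For a later node $\tau_2$, let $(\theta^0,\tilde y^0)$ and $(\theta^1,\tilde y^1)$ be the pairs at the two preceding nodes $\tau_0<\tau_1$, where $0$ counts as a node. Put

$$\beta=\frac{\tau_2-\tau_1}{\tau_1-\tau_0}\le2,\qquad\hat y=\tilde y^1+\beta(\tilde y^1-\tilde y^0),\qquad\hat u=\hat y-W\hat y+g_{\tau_2}.$$

The correction at $\tau_2$ starts from the roots, computed to within $\delta$, of the $m$ scalar equations

$$F_i(\vartheta):=2G_i(\vartheta)\sinh\vartheta=\hat u_i,\qquad G_i(\vartheta):=\Big(\sum_\pm\varphi_\pm(\vartheta)\,v_{\pm,i}(\theta^1)+\frac1m\Big)^{1/2}. \tag{11}$$

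Since $|G_i'|\le(1-\eta)G_i$, we have

$$F_i'(\vartheta)\ge2\eta\,G_i(\vartheta)\cosh\vartheta. \tag{12}$$

So each root exists and is unique. The bounds $1/m\le G_i^2\le\Omega+1$ locate it in an explicit interval of length at most $\Lambda$, so $O(\Lambda)$ bisections suffice.

The transfer runs sweeps of orders $n_0,2n_0,4n_0,\dots$ until the correction at $\tau=1$ passes. Its cost depends on the endpoints only through $E(g_0,g_1)$, however far apart they are.

**Lemma 6.** *The transfer returns an accurate pair for $g_1$ after $O(\Lambda^3+\Lambda^9E(g_0,g_1))$ Newton steps.*

**Proof.** Write $E=E(g_0,g_1)$. A sweep of order $n\ge n_0$ has at most $2n$ corrections. It therefore suffices to show that all of them pass when $n\ge4E/(\eta\epsilon_0^2)$.

For an interval $\mathcal I\subset[0,1]$, (8) and the Cauchy–Schwarz inequality give

$$L(\mathcal I):=\int_{\mathcal I}\big(\|\dot\theta\|_w+\|\dot y-\bar y\|_W\big)\,d\tau\le\sqrt{2|\mathcal I|E/\eta}.$$

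On the first interval of the grid, $L\le\epsilon_0/\sqrt{mR}$. Since $\|\cdot\|_\infty\le\sqrt m\,\|\cdot\|_w$, the first correction starts with error at most $\Gamma(\delta+\epsilon_0/\sqrt R)\le\eta/100$. Hence it passes.

Now suppose that the pairs at $\tau_0$ and $\tau_1$ are accurate. Put $\mathcal I=[\tau_0,\tau_2]$, so that $L(\mathcal I)\le\epsilon_0$. Outside integrals and derivatives, quantities without an argument are evaluated at the exact point $\theta=\theta(\tau_2)$.

*Step 1: the matrices $H_\pm$ change little.* Fix a sign. By Lemma 2, along any curve,

$$\pm\dot H\preceq B^\top\operatorname{diag}(|\dot\varphi|)B\preceq2\|\dot\theta\|_wH. \tag{13}$$

Thus $H(\tau)\preceq e^{2\epsilon_0}H$ on $\mathcal I$. Let $\underline\varphi$ and $q$ be the componentwise minima of $\varphi$ and $p$ over $\mathcal I$. Since $\varphi-\underline\varphi\le\int_{\mathcal I}|\dot\varphi|$, (13) gives

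$$B^\top\operatorname{diag}(\varphi-\underline\varphi)B\preceq2\epsilon_0e^{2\epsilon_0}H\preceq H/2 .$$

Also $\underline\varphi\le q+1/\Omega$. So $q_\pm$ satisfy the hypothesis of Lemma 3 at $\theta$.

*Step 2: the right side of (11).* Put $u=y-s$ and $\zeta=\hat y-y$. Then $\hat u-u=\zeta-W\zeta$. Write $\zeta=\zeta_0+\zeta_1$, where

$$\zeta_0=\beta\int_{\tau_0}^{\tau_1}\dot y\,d\tau-\int_{\tau_1}^{\tau_2}\dot y\,d\tau,\qquad\|\zeta_1\|_W\le5\delta .$$

This combination of integrals vanishes on constants. Hence $\|\zeta_0\|_W\le2\epsilon_0$, and $W\zeta_0$ is the same combination of integrals of $\dot s$. By (6) and Lemma 2, both $\|\dot s\|_{q_+}$ and $\|\dot y\|_{q_-}$ are at most $6\|\dot\theta\|_w$ on $\mathcal I$. Therefore $\|W\zeta_0\|_{q_+}$ and $\|\zeta_0\|_{q_-}$ are at most $12\epsilon_0$. For $\chi=(\hat u-u)/\sigma$, Lemma 3 now yields

$$\max\{\|\chi\|_\infty,\|\chi\|_w\}\le64\epsilon_0+60\delta\sqrt\Omega\le124\epsilon_0 .$$

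*Step 3: the left side of (11).* Join $\theta^1$ to $\theta(\tau_1)$ by a segment, and continue along the curve to $\theta$. This path has $\int\|\dot\theta\|_w\le2\epsilon_0$. By (13) and Lemma 2, the derivative of $H^{1/2}H(\cdot)^{-1}H^{1/2}$ along it has Frobenius norm at most $2e^{4\epsilon_0}\|\dot\theta\|_w$. Hence

$$X_\pm:=H_\pm^{1/2}H_\pm(\theta^1)^{-1}H_\pm^{1/2}-I\qquad\text{satisfies}\qquad\|X_\pm\|_F\le5\epsilon_0.$$

Define $\psi$ by $G_i(\theta_i)^2=w_i(1+\psi_i)$. With the vectors from (7), we have $w_i\psi_i=\sum_\pm\langle a_{\pm,i},X_\pm a_{\pm,i}\rangle$. Consequently

$$\|\psi\|_\infty\le5\epsilon_0,\qquad\|\psi\|_w^2\le\sum_\pm\sum_i\|X_\pm a_{\pm,i}\|^2\le\sum_\pm\|X_\pm\|_F^2\le(8\epsilon_0)^2 .$$

*Step 4: the roots.* Since $F_i(\theta_i)=u_i\sqrt{1+\psi_i}$ and $|u|\le\sigma$,

$$|F_i(\theta_i)-\hat u_i|\le\sigma_i(|\psi_i|+|\chi_i|).$$

The logarithmic derivative of $G_i\cosh$ has modulus at most $2$. So (12) gives $F_i'\ge\eta\sigma_i/2$ within distance $1/4$ of $\theta_i$. The $i$th root therefore differs from $\theta_i$ by at most $2(|\psi_i|+|\chi_i|)/\eta<1/4$.

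Including the bisection error, the starting error $d$ satisfies $\max\{\|d\|_\infty,\|d\|_w\}\le265\epsilon_0/\eta$. Thus

$$N_{g_{\tau_2}}(d)\le141\cdot265\,\epsilon_0/\eta^2<\eta/100,$$

and the correction passes. $\square$

### 4.2. Picard's method for solving Problem 2

The smoothing scale first grows, which initializes the method, and then decreases geometrically. Let $J$ be the least integer with $e^{Jh}\ge6\sqrt{TR\Omega}$, and put

$$t_j=e^{jh}\quad(j\le J),\qquad t_j=e^{(2J-j)h}\quad(j\ge J).$$

Start from $\theta_0=0$, $\tilde y_0=y(0)$ and $x_0=Wy(0)-s(0)$. Put $c'=x_0-C(Wy(0)+s(0))$, and let $c_j=c'$ for $j<J$ and $c_j=c$ for $j\ge J$. The *Picard step* is

$$x_{j+1}=C\,(2t_jW\tilde y_j-x_j)+c_j,\qquad j=0,1,\dots. \tag{14}$$

It is followed by a transfer from $x_j/t_j$ to $x_{j+1}/t_{j+1}$, which returns $(\theta_{j+1},\tilde y_{j+1})$. For $W=I$ and without smoothing, the vector in parentheses is $|x_j|$, and (14) with $c_j=c$ is (1).

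**Theorem 2.** *Let $A$ be nonsingular, let $\|z\|=1$, and assume (4). The iteration (14) is well defined, and the points $z_j=t_jA\tilde y_j^{\,+}\in K$ converge linearly to $P_K(z)$:*

$$\|z_j-P_K(z)\|\le\exp\Big(4\Lambda-\frac j{T+\sqrt R}\Big),\qquad j\ge J. \tag{15}$$

*For every $n\ge J$, the first $n$ transfers use $O(\Lambda^9n)$ Newton steps in total. Hence accuracy $\varepsilon\in(0,1)$ is reached after*

$$O\Big((T+\sqrt R)\,\Lambda^9\big(\Lambda+\log(1/\varepsilon)\big)\Big)$$

*Picard and Newton steps.*

**Proof.** By Lemma 6, each transfer terminates with an accurate pair. Put

$$y_j=t_jY(x_j/t_j),\qquad s_j=t_jS(x_j/t_j),\qquad r_j=Wy_j+s_j .$$

Then $x_j=Wy_j-s_j$, the numbers $R_j:=\langle y_j,s_j\rangle/t_j^2$ lie in $[0,R]$, and

$$x_{j+1}=Cr_j+c_j+d_j,\qquad\|d_j\|_*\le2\delta t_j. \tag{16}$$

By construction $x_1=x_0$. Both $\|x_0\|_*$ and $\|r_0\|_*$ are at most $2\sqrt{R\Omega}$. With Lemma 1, this gives

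$$\|c\|_*+\|c'\|_*\le t_J\le10\sqrt{TR\Omega}.$$

We use below that $1-e^{-2h}\ge h$ and $1-e^{-h}\ge h/2$.

*Convergence.* By (5), $\|r_j\|_*\le\|x_j\|_*+2t_j\sqrt R$. For $j<J$, (16) therefore gives $\|x_{j+1}\|_*\le e^{-2h}\|x_j\|_*+4t_J\sqrt R$. Hence $\|x_J\|_*\le4t_J\sqrt R/h$. So $D_j:=\|x_j-x_*\|_*/t_j$ satisfies $D_J\le5\sqrt R/h$.

Nonnegativity and $\langle y_*,s_*\rangle=0$ give $\langle y_j-y_*,s_j-s_*\rangle\le t_j^2R$. By (5), $\|r_j-r_*\|_*\le t_j(D_j+2\sqrt R)$. For $j\ge J$, Lemma 1 and (16) now yield

$$D_{j+1}\le e^{-h}(D_j+2\sqrt R)+2e^h\delta\le e^{-h}D_j+\tfrac52\sqrt R .$$

Thus $D_j\le5\sqrt R/h$ for all $j\ge J$. Since $2W(y_j-y_*)=(x_j-x_*)+(r_j-r_*)$, we obtain

$$\|t_j\tilde y_j-y_*\|_W\le t_j(D_j+\sqrt R+\delta)\le6t_j\sqrt R/h .$$

Taking the positive part does not increase the Euclidean distance to $y_*$, so it increases the $W$-distance by a factor of at most $\Omega$. Using $Q\preceq TW$ and $t_j=t_J^2e^{-jh}$, we conclude that

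$$\|z_j-P_K(z)\|\le6\,\Omega\sqrt{TR}\;t_j/h\le1200\,(TR\Omega)^{5/2}e^{-jh}\le e^{4\Lambda-jh}.$$

*Cost of the transfers.* Put $E_j=E(x_j/t_j,\,x_{j+1}/t_{j+1})$, $\beta_j=t_{j+1}/t_j$, and

$$V_j=\frac{\|x_{j+1}-x_j\|_*^2}{t_jt_{j+1}},\qquad V_j'=\frac{\|r_{j+1}-r_j\|_*^2}{t_jt_{j+1}}.$$

By the definition of $E$,

$$\frac{\langle y_{j+1},s_j\rangle+\langle y_j,s_{j+1}\rangle}{t_jt_{j+1}}=E_j+R_j+R_{j+1}.$$

Applying (5) to the successive differences, we get

$$V_j'=V_j-4E_j+4(\beta_j-1)R_{j+1}+4(\beta_j^{-1}-1)R_j. \tag{17}$$

Next, subtract two consecutive instances of (16). Lemma 1 and $t_j/t_{j+2}\le e^{2h}$ give

$$\sqrt{V_{j+1}}\le e^{-h}\sqrt{V_j'}+f_j,$$

where $f_j=O(\delta)$ for $j\ne J-1$, and $f_{J-1}=O(1)$. By the Cauchy–Schwarz inequality,

$$V_{j+1}\le V_j'+\frac{f_j^2}{1-e^{-2h}}\le V_j'+\frac{f_j^2}h. \tag{18}$$

Add (17) and (18) over $0\le j<n$, using $V_0=0$ and $V_n\ge0$. The terms of first order in $h$ cancel: for $j\notin\{0,J,n\}$, the coefficient of $4R_j$ is

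$$\beta_{j-1}+\beta_j^{-1}-2=2\cosh h-2=O(h^2).$$

The remaining coefficients are $O(h)$. Therefore

$$\sum_{j<n}E_j=O\big(nh^2R+hR+n\delta^2/h+1/h\big)=O(n),$$

because $h^2R\le1$, $\delta\le h$ and $1/h\le J\le n$. By Lemma 6, the number of Newton steps is $O(\Lambda^9n)$. The last assertion follows from (15) and $J=O(\Lambda/h)$. $\square$

## 5. Comparison with Picard's and interior point methods

### 5.1. Theoretical comparison

We now choose $W$, rescaling $A$ afterwards as in Remark 1. Write $\widetilde O(X)$ for $O\big(X\log^9(2m\kappa)\log(2m\kappa/\varepsilon)\big)$. All counts refer to finding a point of $K$ within $\varepsilon\|z\|$ of $P_K(z)$.

**Corollary 1.** *For every $0\le k<m$, $\ \widetilde O(\sqrt k+\sqrt{\kappa_k})$ steps suffice. After one eigendecomposition of $Q$, which does not depend on $z$, each step costs $O(m^2+mk^2)$ operations.*

**Proof.** Let $\kappa_k=\lambda_{i+1}/\lambda_{m-l}$ with $i+l=k$, and scale $A$ so that $\lambda_{i+1}\lambda_{m-l}=1$. Obtain $W$ from $Q$ by replacing $\lambda_{i+1},\dots,\lambda_{m-l}$ by $1$. Then (4) holds with $T=\sqrt{\kappa_k}$, $R=k+1$ and $\Omega=\kappa$, and Theorem 2 applies.

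The matrices $B_\pm$ need at most $k$ columns. So the weights, and the solution of (10) by the Woodbury formula, cost $O(m(k+1)^2)$ operations. A Picard step costs $O(m^2)$. The bisections are absorbed in the cost of the corrections. $\square$

For $k\le\sqrt m$, a step thus has the same order of cost as a step of (1) with a stored dense factorization.

Eigenvectors can be avoided. In the next two corollaries, only the scalar bounds needed in (4) are assumed known, and $D$ stands for a positive diagonal matrix.

**Corollary 2.** *For every $\alpha\in[\lambda_m,\lambda_1]$, each of the step counts*

$$\widetilde O\Big(\sqrt{\alpha/\lambda_m}+\Big(\sum_i\frac{\lambda_i}{\lambda_i+\alpha}\Big)^{1/2}\Big),\qquad\widetilde O\Big(\sqrt{\lambda_1/\alpha}+\Big(\sum_i\frac{\alpha}{\lambda_i+\alpha}\Big)^{1/2}\Big)$$

*is attainable. The only matrix operations in a step are $O(1)$ products with $Q$, solutions of systems with matrices $Q+D$, and evaluations of the diagonal of $(Q+D)^{-1}$.*

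**Proof.** Take $W=I+Q/\alpha$ and $W=(I+\alpha Q^{-1})^{-1}$, respectively. Then we may take $T^2=1+\alpha/\lambda_m$ and $T^2=1+\lambda_1/\alpha$. In both cases $\Omega=1+\kappa$ is admissible, and $R-1$ is the displayed sum.

In each case $C$ is a linear fractional function of $Q$, and only one of $B_\pm$ is nonzero. For that sign put $\Phi=\operatorname{diag}(\varphi)$. Then $BH^{-1}B^\top$ equals, respectively,

$$\Phi^{-1}-\alpha\Phi^{-1}(Q+\alpha\Phi^{-1})^{-1}\Phi^{-1}\qquad\text{and}\qquad\alpha(Q+\alpha\Phi)^{-1}.$$

System (10) has the required form in the first case. In the second case, use

$$(Q+\alpha I)(W+D)=\big(Q+\alpha D(I+D)^{-1}\big)(I+D).\qquad\square$$

The diagonal of the inverse can be avoided as well, at the price of a weaker bound.

**Corollary 3.** *A variant of the method needs $\widetilde O\big(\sqrt{\|A\|_F\|A^{-1}\|}\big)$ steps. Each step solves one system with a matrix $Q+D$ and a single right-hand side, and uses $O(1)$ products with $Q$.*

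**Proof.** Take $W=I+Q/\alpha$ with $\alpha=\sqrt{\lambda_m\operatorname{tr}Q}$. Replace $v_+$ by its constant upper bound $(Q_{ii}/\alpha)_i$, and take $R=1+\operatorname{tr}Q/\alpha$. Then we may take $T^2=R=1+\|A\|_F\|A^{-1}\|$.

The proof of (6) is unchanged. Items 1 and 3 of Lemma 2 are immediate, since now $|\rho|\le(1-\eta)|\dot\theta|$ componentwise. Item 2 and Lemma 3 need only $(BH^{-1}B^\top)_{ii}\le v_i$. In Step 3 of Lemma 6 we have $\psi=0$. The rest of the proof of Theorem 2 is unchanged. $\square$

For instance, if $\lambda_i=m/i$, then $\sqrt\kappa=\sqrt m$, whereas Corollary 3 needs only $\widetilde O(m^{1/4})$ linear systems.

### 5.2. Examples

**The spectrum of the monotone nonnegative cone.** The matrix considered in [1, Section 5.1.1] has $\lambda_i=2+2\cos(2i\pi/(2m+1))$. That particular cone admits direct algorithms, so let $A$ be an arbitrary matrix with the same singular values.

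The $i$th smallest eigenvalue is $4\sin^2\big((2i-1)\pi/(4m+2)\big)\ge(2i/(3m))^2$. Hence $\sqrt{\kappa_k}\le3m/(k+1)$ and $\sum_i\alpha/(\lambda_i+\alpha)=O(m\sqrt\alpha)$. Take $k\approx m^{2/3}$ in Corollary 1, or $\alpha=m^{-2/3}$ in Corollary 2. Up to logarithms, the guaranteed step counts are as follows.

| Method | Steps |
|---|---|
| Picard's method (1) [1] | $m^2$ |
| Optimally scaled Picard, or accelerated gradient methods [3, 4, 5] | $m$ |
| Interior point methods [6] | $m^{1/2}$ |
| Corollary 1 or 2 | $m^{1/3}$ |

**Gaussian cones.** Let $A$ have independent standard normal entries. By [14, Theorem II.13], the singular values of an $m\times n$ standard Gaussian matrix with $n\le m$ lie in $[\sqrt m-\sqrt n-t,\ \sqrt m+\sqrt n+t]$ with probability at least $1-2e^{-t^2/2}$.

Take $k=\lceil m^{2/3}\rceil$ and $t=k/(4\sqrt m)$, and apply this to $A$ and to its first $m-k$ columns. By interlacing, $\sqrt{\kappa_k}\le12m/k$ with probability tending to one. Each row of $A^{-1}$ has norm distributed as $1/|N(0,1)|$, so also $\log\kappa=O(\log m)$ with probability tending to one. On these events, $\widetilde O(m^{1/3})$ steps suffice for every $z$.

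## 6. Conclusions

The rate in [1] is determined by the two extreme eigenvalues of $A^\top A$. Theorem 2 allows $k$ eigenvalues, from either end of the spectrum, to be discarded at an additive cost of order $\sqrt k$, while retaining linear convergence for every simplicial cone. Up to logarithms, the best choice of $k$ is never worse than the Picard or the interior point bound. It gives no gain for some spectra, for example when half of the eigenvalues lie at each end.

The result concerns the number of steps. The constants and logarithmic factors are large, and we have made no numerical tests. We do not claim a smaller total operation count than that of interior point methods with inverse maintenance. We leave open whether the bound of Corollary 1 can be reached using only systems $Q+D$ with a single right-hand side.
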